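# CRITICAL DISCOUNT RATES FOR THE PONTRYAGIN PRINCIPLE WITH AN AVERAGED JACOBIAN

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** For discounted control on $[0,\infty)$, Craven proposed a bound for the costate based on the eigenvalues of a time average of the Jacobian of the dynamics. That bound fails for systems. For smooth problems with uniformly bounded states, the critical discount rate is found here in two cases. In one, the mean matrix is symmetric, and the oscillating part of the Jacobian is bounded and has a bounded primitive. In the other, the mean matrix is arbitrary, and the oscillating part is bounded, with frequencies in a given set. Above the critical rate, Pontryagin's principle holds in normal form, with a costate tending to zero. At every positive rate up to and including it, the normal form fails for a problem whose mean matrix consists of four copies of the given one. The proofs give the best dimension-free growth bounds for the corresponding linear differential equations.

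## 1. Introduction.

Consider, for a discount rate $\rho>0$, the control problem (CP):

$$\begin{gathered}\mathrm{MIN}_{x,u}\ \int_0^\infty e^{-\rho t}f(x(t),u(t),t)\,dt\quad\text{subject to}\\ x(0)=x_0,\quad \dot x(t)=m(x(t),u(t),t),\quad u(t)\in\Gamma .\end{gathered}$$

Here $x(t)\in\mathbf R^n$, $\Gamma$ is a compact subset of a Euclidean space, and controls are measurable. Vectors have the Euclidean norm, and matrices the induced norm. Assume throughout that:

(a) $f,m,f_x,m_x$ are bounded and uniformly continuous on $K\times\Gamma\times[0,\infty)$ for each ball $K$;

(b) every control has a state defined on $[0,\infty)$, and all these states lie in one ball.

Let $(\bar x,\bar u)$ be a minimum, and put $b(t):=m_x(\bar x(t),\bar u(t),t)$. A *costate* is a row vector solution of the adjoint equation

$$-\dot\lambda(t)=e^{-\rho t}f_x(\bar x(t),\bar u(t),t)+\lambda(t)b(t)\tag{ADE}$$

such that, for almost all $t$, $\bar u(t)$ minimizes over $\Gamma$ the Hamiltonian

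$$e^{-\rho t}f(\bar x(t),\cdot,t)+\lambda(t)m(\bar x(t),\cdot,t).$$

The existence of a costate is thus Pontryagin's principle in normal form. Denote by $\lambda^{[T]}$ the solution of (ADE) on $[0,T]$ that vanishes at $T$.

Craven (2008, Lemma 4) assumes that, for a constant matrix $\bar b$,

$$\Big\|\frac1\tau\int_t^{t+\tau}b(t')\,dt'-\bar b\Big\|<\zeta\quad\text{for all large } t,\tau .\tag{1}$$

He asserts that the $\lambda^{[T]}$ have a common integrable bound if $\rho>\mu+\zeta$, where $\mu$ is the spectral abscissa of $\bar b$. His Theorem 3 derives the boundary condition at infinity from this. The proof uses $\exp\int b$ as a transition matrix, which is correct when $n=1$. For $n\ge2$ the assertion is false (see Section 4). What discount rate does an average of the Jacobian justify?

Condition (1) conceals two further constants. Suppose $\|b-\bar b\|\le M$, and fix one $\tau$ allowed in (1). Let $k(t)$ be the matrix inside the norm in (1), and set $B(t):=-\int_0^\tau(1-t'/\tau)(b(t+t')-\bar b)\,dt'$. Then, for large $t$,

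$$b=\bar b+\dot B+k,\qquad \|B\|\le a,\quad\|\dot B\|\le L,\quad\|k\|\le\zeta,\tag{2}$$

with $a=M\tau/2$ and $L=M+\zeta$. Conversely, (2) implies (1) with any larger $\zeta$.

For symmetric $\bar b$, the critical rate under (2), taken over all state dimensions, will be shown to be $\mu+g(\ell,L,\zeta)$ with $\ell=L/(2a)$. Here $g>0$ is defined by

$$g(\ell,L,\zeta)^2:=\max_{y\ge L}H(y),\qquad H(y):=\frac{((y+\zeta)^2-\ell^2)(\ell^2+L^2-y^2)}{\ell^2}.\tag{3}$$

The maximum is positive and is reached with $y<\sqrt{\ell^2+L^2}$, so $g$ is continuous. When $\zeta=0$,

$$g=aL\quad(a\le1/\sqrt2),\qquad g=L\sqrt{1-1/(4a^2)}\quad(a\ge1/\sqrt2).\tag{4}$$

If instead the frequencies of the oscillating part are restricted, then the critical rate is found for every $\bar b$. It is determined by the norm of the resolvent at two frequencies. In both cases the extremal examples use four copies of $\bar b$. The best rate for one given $\bar b$, without copies, is not determined in general; nor is the best rate under (2) for nonsymmetric $\bar b$. The longer calculations are collected as lemmas, and proved in Section 6.

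Conditions in which the discount dominates the growth of the linearized equation go back to Aubin and Clarke (1979). Lemma 5 below is a version of the theorem of Aseev and Veliov (2012). Halkin (1974) showed that the normal form can fail on an infinite horizon. The contribution here is the exact growth rate.

Earlier estimates for perturbations with small integrals use integration by parts; see Coppel (1978, Lecture 1) and, for unitary evolutions, Burgarth et al. (2022). For $\dot x=\dot Bx$, the usual substitution $(I-B)x$ gives the rate $aL/(1-a)$ when $a<1$, whereas (4) is exact for all $a$. Fridman and Zhang (2020) give computable sufficient conditions for stability by averaging. With no restriction on frequencies, Theorem 1 reduces to the bound given by the complex stability radius of Hinrichsen and Pritchard (1986).

The examples develop the rotating matrices of Markus and Yamabe (1960). The two-frequency condition resembles the Cassini ovals of Brauer (1947). Taking copies to make a bound exact is a device used for structured singular values by Bercovici, Foias and Tannenbaum (1990).

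## 2. Approach via frequency weights

Fix $L>0$ and $\zeta\ge0$. A *perturbation* is a sum $V=p+k$ of measurable real matrix functions on $\mathbf R^r$, with $\|p(z)\|\le L$ and $\|k(z)\|\le\zeta$. It acts on $L^2(\mathbf R^r,\mathbf C^n)$ by multiplication. Two alternative restrictions on $p$ will be considered:

(c) $r=1$ and $p=\dot B$, where $B$ is Lipschitz and $\|B(t)\|\le a$, for a given $a>0$;

(d) the distributional Fourier transform of $p$ is supported in a given nonempty closed set $\Sigma=-\Sigma\subset\mathbf R^r$.

For example, a function of period $2\pi/\omega$ and mean zero satisfies (d) with $\Sigma=\omega\mathbf Z\setminus\{0\}$.

A *symbol* will mean a continuous function $G$ from $\mathbf R^r$ to the invertible complex $n\times n$ matrices, with $G(-\nu)=\overline{G(\nu)}$, and $G(\nu)\to0$ as $|\nu|\to\infty$. Its Fourier multiplier $\mathcal G$ preserves real functions. It acts also on trigonometric polynomials (with arbitrary real frequencies), by $\mathcal G(e^{i\nu\cdot z}v)=e^{i\nu\cdot z}G(\nu)v$. The Fourier transform is normalized to be unitary.

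Put $\gamma(\nu):=\|G(\nu)\|$. Let $\theta(\nu_1,\nu_2)$ be the larger eigenvalue of the nonnegative matrix

$$\begin{pmatrix}\zeta\gamma(\nu_1)&L\gamma(\nu_1)\\ L\gamma(\nu_2)&\zeta\gamma(\nu_2)\end{pmatrix},\tag{5}$$

and define

$$\Theta(G):=\sup\{\theta(\nu_1,\nu_2):\nu_1-\nu_2\in\Sigma\}.$$

The number $\theta(\nu_1,\nu_2)$ increases with each $\gamma(\nu_j)$. It exceeds both diagonal entries of (5), and is at least $L\sqrt{\gamma(\nu_1)\gamma(\nu_2)}$. *Four copies* of a matrix $A$ means $A\oplus A\oplus A\oplus A$. Taking copies of $G$ changes neither $\gamma$ nor $\Theta$.

For a bounded measurable matrix function $b$, let $\Phi(t,t')$ be the transition matrix of $\dot x=b(t)x$. Its *growth exponent* (upper Bohl exponent) $\beta(b)$ is the infimum of those $\sigma$ for which

$$\|\Phi(t,t')\|\le \text{const}\ e^{\sigma(t-t')}\qquad(t\ge t'\ge0).$$

Changing $b$ on a bounded interval does not affect $\beta(b)$. Given a real matrix $\bar b$ and $\sigma>\mu$, define the symbol

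$$G_\sigma(\nu):=((\sigma+i\nu)I-\bar b)^{-1}.$$

Write $\operatorname{spr}$ for the spectral radius on $L^2$.

**Lemma 1: Growth from a spectral radius** *If $r=1$, $\sigma>\mu$ and $\operatorname{spr}(\mathcal G_\sigma V)<1$, then $\beta(\bar b+V)\le\sigma$.*

**Lemma 2: Restricted frequencies** *For every symbol $G$, and every perturbation satisfying (d), $\operatorname{spr}(\mathcal GV)\le\Theta(G)$.*

**Lemma 3: Extremal perturbation** *The supremum defining $\Theta(G)$ is attained. Given any $\nu_1,\nu_2$, put $\omega=\nu_1-\nu_2$, and replace $G$ by four copies. Then there is a perturbation $V=p+k$, with $k$ constant and*

$$p(z)=p_1\cos(\omega\cdot z)+p_2\sin(\omega\cdot z),$$

*and there is a real trigonometric polynomial $\xi$ with $|\xi(z)|=1$, such that $\mathcal GV\xi=\theta(\nu_1,\nu_2)\xi$. Moreover, $\theta(\nu_1,\nu_2)$ belongs to the spectrum of $\mathcal GV$ on $L^2$.*

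**Lemma 4: Bounded primitive** *Let $V$ satisfy (c), and let $g=g(L/(2a),L,\zeta)$. If a symbol satisfies $\gamma(\nu)^2\le1/(g^2+\nu^2)$ for all $\nu$, then $\operatorname{spr}(\mathcal GV)\le1$.*

Lemma 4 needs its own proof, since (c) excludes no interval of frequencies.

## 3. Growth of the linearized equation

In this section $r=1$.

**Theorem 1.** *Let $\bar b$ be any real square matrix. The equation $\Theta(G_\sigma)=1$ has a largest root $\sigma=\rho^*$ in $(\mu,\infty)$, and $\rho^*>\mu+\zeta$. Every perturbation satisfying (d) has*

$$\beta(\bar b+V)\le\rho^*.$$

*When $\bar b$ is replaced by four copies, equality holds for some such $V$. For this $V$, the matrix $b=\bar b+V$ is a trigonometric polynomial, and there is a real trigonometric polynomial $\xi$ with*

$$|\xi(t)|=1,\qquad\dot\xi+\rho^*\xi=b\,\xi.\tag{6}$$

*If $\bar b$ is symmetric and $2\ell:=\min\{|\nu|:\nu\in\Sigma\}>0$, then $\rho^*=\mu+g(\ell,L,\zeta)$.*

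*Proof.* By the resolvent identity, $G_\sigma(\nu)$ is continuous in $\sigma>\mu$, uniformly in $\nu$. Hence $\Theta(G_\sigma)$ is continuous. It tends to $0$ as $\sigma\to\infty$.

Let $\mu+i\nu_1$ be an eigenvalue of $\bar b$, and fix $\nu_2$ with $\nu_1-\nu_2\in\Sigma$. Then $\|G_\sigma(\nu_1)\|\ge1/(\sigma-\mu)$, while $\|G_\sigma(\nu_2)\|$ stays away from $0$ as $\sigma\downarrow\mu$. So $\Theta(G_\sigma)\to\infty$ as $\sigma\downarrow\mu$. If $\zeta>0$, the same pair gives $\Theta(G_{\mu+\zeta})>1$. Thus the largest root exists and exceeds $\mu+\zeta$.

For $\sigma>\rho^*$ we have $\Theta(G_\sigma)<1$, and Lemmas 1 and 2 give the upper bound. Lemma 3, applied to $G_{\rho^*}$ and a maximizing pair, gives $\mathcal G_{\rho^*}V\xi=\xi$, which is (6). Then $e^{\rho^*t}\xi(t)$ solves $\dot x=bx$, so $\beta(b)=\rho^*$.

Now let $\bar b$ be symmetric. Then

$$r_j:=\|G_\sigma(\nu_j)\|^{-1}=\sqrt{(\sigma-\mu)^2+\nu_j^2}.$$

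Scaling a pair $(\nu_1,\nu_2)$ toward the origin increases $\theta$, so only pairs with $\nu_2-\nu_1=2\ell$ need be considered. Write $r_1=s-d$, $r_2=s+d$ and $y=s-\zeta$.

The equation $\theta(\nu_1,\nu_2)=1$ holds exactly when both $r_j>\zeta$ and $(r_1-\zeta)(r_2-\zeta)=L^2$. Equivalently, $y\ge L$ and $d^2=y^2-L^2$. The equations $r_j^2=(\sigma-\mu)^2+\nu_j^2$ and $\nu_2-\nu_1=2\ell$ are equivalent to

$$\nu_1=\frac{sd}{\ell}-\ell,\qquad\nu_2=\frac{sd}{\ell}+\ell,\qquad(\sigma-\mu)^2=\frac{(s^2-\ell^2)(\ell^2-d^2)}{\ell^2}.$$

Hence some such pair has $\theta=1$ if and only if $(\sigma-\mu)^2=H(y)$ for some $y\ge L$. Taking $\sigma=\rho^*$ gives $\rho^*\le\mu+g$. Taking $\sigma=\mu+g$ gives $\Theta(G_\sigma)\ge1$, and so $\rho^*\ge\mu+g$. □

For example, let $\bar b$ be symmetric with $\mu=-\alpha<0$. Let $p$ have period $2\pi/\omega$, mean zero, and norm at most $L$. Then $\dot x=(\bar b+p)x$ is exponentially stable provided that

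$$L^2<\alpha\omega\quad(\omega\ge2\alpha),\qquad L^2<\alpha^2+\omega^2/4\quad(\omega\le2\alpha).$$

Neither inequality can be weakened in dimension four. The stability radius alone gives $L<\alpha$.

**Theorem 2.** *Let $\bar b$ be real and symmetric, and put $\rho^*:=\mu+g(L/(2a),L,\zeta)$. Every perturbation satisfying (c) has*

$$\beta(\bar b+V)\le\rho^*.$$

*If the eigenvalue $\mu$ has multiplicity at least four, then equality holds for some such $V$, and (6) holds with trigonometric polynomials $b=\bar b+V$ and $\xi$.*

*Proof.* Put $\ell=L/(2a)$, and let $q>1$. Then $qV$ satisfies (c) with constants $qa,qL,q\zeta$, for which $\ell$ is unchanged. Take $\sigma=\mu+g(\ell,qL,q\zeta)$. Since $\bar b$ is symmetric, Lemma 4 applies to $G_\sigma$ and $qV$, and gives $\operatorname{spr}(\mathcal G_\sigma V)\le1/q$. By Lemma 1, $\beta(\bar b+V)\le\sigma$. Let $q\downarrow1$.

For equality, apply Theorem 1 to the $1\times1$ matrix $\mu$, with $\Sigma=\{\pm2\ell\}$. This gives a perturbation on $\mathbf R^4$ satisfying (6). Its part $p$ has the primitive

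$$B(t)=\frac1{2\ell}\,p\Big(t-\frac{\pi}{4\ell}\Big),$$

of norm at most $L/(2\ell)=a$. Place this perturbation on a four-dimensional subspace of the eigenspace of $\mu$, and extend it by zero on the orthogonal complement. □

**Remark** There is a simpler example in the plane when $L+\zeta>\ell$. Identify $\mathbf R^2$ with $\mathbf C$, and write $g_0+i\ell=(L+\zeta)e^{i\psi}$ with $g_0>0$. Take

$$p(t)x=Le^{i\psi+2i\ell t}\,\overline{x},\qquad kx=\zeta e^{i\psi}x,\qquad\xi(t)=e^{i\ell t},\tag{7}$$

where the bar denotes complex conjugation. Then $\dot\xi+g_0\xi=(p+k)\xi$, and $g_0^2=H(L)$. So multiplicity two suffices in Theorem 2 whenever the maximum in (3) is at $y=L$.

## 4. Truncated domain and costate

**Lemma 5: Dominating discount** *Let $(\bar x,\bar u)$ minimize (CP), and suppose $\rho>\beta(b)$. Then $|\lambda^{[T]}(t)|\le Ce^{-\rho t}$ for $0\le t\le T$, with $C$ independent of $T$. As $T\to\infty$, $\lambda^{[T]}$ converges pointwise to a costate.*

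**Theorem 3.** *Consider either any real $\bar b$, with restriction (d) and $\rho^*$ from Theorem 1, or a real symmetric $\bar b$, with restriction (c) and $\rho^*$ from Theorem 2. Let $\rho>0$.*

*(i) Suppose $\rho>\rho^*$. Let (CP) satisfy (a) and (b), and have a minimum at which $b(t)=\bar b+V(t)$ for large $t$, where the perturbation $V$ obeys the chosen restriction. Then $|\lambda^{[T]}(t)|\le Ce^{-\rho t}$ uniformly in $T$, and $\lambda^{[T]}$ converges to a costate that tends to $0$ at infinity.*

*(ii) Suppose $\rho\le\rho^*$, and replace $\bar b$ by four copies. Then there is a problem satisfying (a) and (b), with a unique minimum, at which $b=\bar b+V$ and $V$ obeys the same restriction, but no costate exists, whatever boundary condition is allowed at infinity. Its data are polynomials in $(x,u)$ whose coefficients are trigonometric polynomials in $t$. Its minimizer also uniquely solves every problem truncated to $[0,T]$, and $|\lambda^{[T]}(0)|\ge T$.*

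*Proof.* Part (i) follows from Theorems 1 and 2 and Lemma 5.

For (ii), take $b$ and $\xi$ as in (6), and write $\beta=\rho^*$, so that $\beta\ge\rho>0$. Set $x_0=0$, $\Gamma=[0,1]$, and

$$\begin{aligned}m(x,u,t)&=b(t)x-\beta\,(\xi(t)\cdot x)\,x+u\,(\xi(t)-x),\\ f(x,u,t)&=\xi(t)\cdot x+\frac{u}{2\beta}.\end{aligned}$$

Hypothesis (a) holds. By (6) and uniqueness of solutions, the state for any control is $x=\phi\,\xi$, where

$$\dot\phi=(\beta\phi+u)(1-\phi),\qquad\phi(0)=0.$$

Thus $0\le\phi\le1$, which gives (b). The objective equals

$$\int_0^\infty e^{-\rho t}\Big(|x(t)|+\frac{|u(t)|}{2\beta}\Big)dt .$$

So $(\bar x,\bar u)=(0,0)$ is the unique minimum, and it is strict in this weighted $L^1$ norm. The same holds on each $[0,T]$. Also $m_x(0,0,t)=b(t)$.

Let $\lambda$ solve (ADE), and put $\psi(t)=e^{\rho t}\lambda(t)\xi(t)$. From (6),

$$\dot\psi=-(\beta-\rho)\psi-1.\tag{8}$$

Along $\bar x=0$ the Hamiltonian is $e^{-\rho t}(\psi(t)+1/(2\beta))u$. If $\lambda$ were a costate, then $\psi\ge-1/(2\beta)$ everywhere, by continuity. Equation (8) would then give

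$$\dot\psi\le\frac{\beta-\rho}{2\beta}-1\le-\frac12$$

for all $t$, contradicting that lower bound. Finally, solving (8) with $\psi(T)=0$ gives

$$\lambda^{[T]}(0)\xi(0)=\int_0^Te^{(\beta-\rho)t}dt\ge T.\qquad\square$$

**Remark** The construction in (ii) uses only (6). Apply it to (7), with $\bar b=0$, $k=0$ and $\beta=\sqrt{L^2-\ell^2}$, padding with zeros if $n>2$. Condition (1) then holds for every positive $\zeta$. Yet $\lambda^{[T]}(0)$ is unbounded whenever $\rho\le\beta$, and $\beta$ can be arbitrarily large. Hence, for $n\ge2$, no discount rate depending only on $\bar b$ and $\zeta$ can give the conclusion of Craven's Lemma 4.

## 5. Abstract operator in higher dimension

For an abstract state equation $Dx=M(x,u)$, Craven obtains the multiplier from the Karush-Kuhn-Tucker conditions. These require regularity of the linearized constraint. Lemmas 2 and 3 give an exact test for its invertibility in $L^2$, when $D$ has constant coefficients on $\mathbf R^r$ and the constant part of $M_x$ is included in $D$.

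**Theorem 4.** *Let $G$ be a symbol on $\mathbf R^r$, and let $D=\mathcal G^{-1}$, with domain $\mathcal GL^2$. If $\Theta(G)<1$, then $D-V$ has a bounded inverse on $L^2$ for every perturbation satisfying (d). If $\Theta(G)\ge1$, then for four copies of $D$ there is such a perturbation for which $D-V$ has no bounded inverse, and $D\xi=V\xi$ has a nonzero trigonometric polynomial solution.*

*Proof.* We have $D-V=(I-V\mathcal G)D$. The operators $V\mathcal G$ and $\mathcal GV$ have the same nonzero spectrum. So $D-V$ has a bounded inverse exactly when $1$ is outside the spectrum of $\mathcal GV$. Lemma 2 gives the first assertion. For the second, apply Lemma 3 to a maximizing pair, and divide the resulting perturbation by $\Theta(G)$. □

For example, take $D=\alpha-\nabla^2$ with $\alpha>0$, acting on vector functions. Let $\zeta=0$ and $\Sigma=\{|\nu|\ge\omega\}$. Only pairs with $|\nu_1|+|\nu_2|=\omega$ matter, and for these

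$$(\alpha+|\nu_1|^2)(\alpha+|\nu_2|^2)=\alpha\omega^2+(\alpha-|\nu_1||\nu_2|)^2 .$$

So, for every $r$, the condition $\Theta(G)<1$ reads $L<\omega\sqrt\alpha$ when $\omega\ge2\sqrt\alpha$, and $L<\alpha+\omega^2/4$ otherwise.

## 6. Proofs of Lemmas.

**Proof of Lemma 1.** The passage from an $L^2$ bound to a pointwise bound is standard; compare Datko (1972). The operator $\mathcal G_\sigma$ is convolution with $e^{(\bar b-\sigma I)t}$, restricted to $t\ge0$. Fix $t'$ and a vector $v$. For $t\ge t'$ put

$$\phi(t)=e^{-\sigma(t-t')}\Phi(t,t')v,\qquad\phi_0(t)=e^{(\bar b-\sigma I)(t-t')}v,$$

and let both vanish for $t<t'$. Then $\phi$ is the only locally integrable solution, vanishing before $t'$, of the Volterra equation $\phi=\phi_0+\mathcal G_\sigma V\phi$.

The series $\sum_j(\mathcal G_\sigma V)^j\phi_0$ converges in $L^2$ to such a solution. Hence $\|\phi\|_2\le C|v|$, with $C$ independent of $t'$. Since $\dot\phi=(\bar b+V-\sigma I)\phi$ for $t>t'$,

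$$|\phi(t)|^2\le|v|^2+2\|\bar b+V-\sigma I\|_\infty\|\phi\|_2^2\le\text{const}\,|v|^2.\qquad\square$$

**Proof of Lemma 2.** Scalar functions of $\nu$ will also denote their Fourier multipliers. First let $w>0$ be bounded and continuous, with $w(\nu_1)w(\nu_2)\le1$ whenever $\nu_1-\nu_2\in\Sigma$. We show that

$$\|w^{1/2}p\,w^{1/2}\|\le L.\tag{9}$$

The argument adapts the maximum principle proof of Bernstein's growth inequality for polynomials.

Fix $q>1$. For $j\in\mathbf Z$, let $P_j$ be the Fourier projection onto $\{q^j\le w^{1/2}<q^{j+1}\}$. Then

$$P_ipP_j=0\quad\text{if } i+j\ge1 .$$

To see this, let $\phi=P_j\phi$ and $\psi=P_i\psi$ have compact Fourier supports. On these supports $w(\nu_1)w(\nu_2)\ge q^{2(i+j)}>1$. Their difference set is therefore compact and disjoint from $\Sigma$. After $\hat\phi$ and $\hat\psi$ are mollified on a small scale, (d) gives $\langle p\phi,\psi\rangle=0$. Limits in $L^2$ remove both the mollification and the compactness assumption.

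Now let $\phi$ and $\psi$ have only finitely many nonzero projections. The function

$$F(z):=\sum_{i,j}z^{i+j}\langle pP_j\phi,P_i\psi\rangle=\Big\langle p\sum_jz^jP_j\phi,\ \sum_i\bar z^{\,i}P_i\psi\Big\rangle$$

is a polynomial in $1/z$. On $|z|=1$ it is bounded by $L\|\phi\|\|\psi\|$, so the same bound holds at $z=q$. Thus $W:=\sum_jq^jP_j$ satisfies $\|WpW\|\le L$. Since $w^{1/2}$ is $W$ times a multiplier of norm at most $q$, letting $q\downarrow1$ proves (9).

Let $\vartheta>\Theta(G)$. Then $\vartheta>\zeta\sup\gamma$, so

$$w:=\frac{L\gamma}{\vartheta-\zeta\gamma}$$

is positive, bounded and continuous. For $\nu_1-\nu_2\in\Sigma$, the characteristic polynomial of (5) is positive at $\vartheta$, which says that $w(\nu_1)w(\nu_2)<1$. By (9) and the Cauchy-Schwarz inequality,

$$\begin{aligned}|\langle V\gamma^{1/2}\phi,\gamma^{1/2}\psi\rangle|&\le\|(\vartheta-\zeta\gamma)^{1/2}\phi\|\,\|(\vartheta-\zeta\gamma)^{1/2}\psi\|+\zeta\|\gamma^{1/2}\phi\|\,\|\gamma^{1/2}\psi\|\\&\le\vartheta\|\phi\|\|\psi\|.\end{aligned}$$

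Write $\mathcal G=\gamma^{1/2}U\gamma^{1/2}$, where $U$ is the multiplier $G/\gamma$, of norm $1$. Then

$$\operatorname{spr}(\mathcal GV)=\operatorname{spr}(U\gamma^{1/2}V\gamma^{1/2})\le\vartheta.$$

Let $\vartheta\downarrow\Theta(G)$. □

**Proof of Lemma 3.** Take a maximizing sequence of pairs, in which each coordinate either converges or tends to infinity. If both converge, the limit pair attains the supremum, since $\Sigma$ is closed. They cannot both tend to infinity, since $\Theta(G)>0$. If just one converged, to $\nu$, the supremum would be $\zeta\gamma(\nu)$. But this is less than $\theta(\nu,\nu')$ for any $\nu'\in\nu+\Sigma$. So the supremum is attained.

Given $\nu_1,\nu_2$, choose unit vectors $u_j,v_j\in\mathbf C^n$ with $G(\nu_j)u_j=\gamma(\nu_j)v_j$. Let $(c_1,c_2)$ be a real unit eigenvector of (5) for $\theta=\theta(\nu_1,\nu_2)$. On $\mathbf C^n\oplus\mathbf C^n$ define

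$$k=\zeta\begin{pmatrix}u_1v_1^*&0\\0&u_2v_2^*\end{pmatrix},\qquad p(z)=L\begin{pmatrix}0&e^{i\omega\cdot z}u_1v_2^*\\e^{-i\omega\cdot z}u_2v_1^*&0\end{pmatrix},\qquad\xi(z)=\begin{pmatrix}c_1e^{i\nu_1\cdot z}v_1\\c_2e^{i\nu_2\cdot z}v_2\end{pmatrix}.$$

Then $\|k\|=\zeta$, $\|p(z)\|=L$, $|\xi(z)|=1$, and

$$V\xi=\begin{pmatrix}(\zeta c_1+Lc_2)e^{i\nu_1\cdot z}u_1\\(Lc_1+\zeta c_2)e^{i\nu_2\cdot z}u_2\end{pmatrix}.$$

Applying $\mathcal G$ to each component gives $\theta\xi$. Now identify $\mathbf C^{2n}$ isometrically with $\mathbf R^{4n}$. Since $\mathcal G$ acts separately on real and imaginary parts, its two complex copies become four real copies. The function $p$ takes the stated form.

Finally, let $\chi$ be a real Gaussian with $\|\chi\|_2=1$, and put $\chi_\epsilon(z)=\epsilon^{r/2}\chi(\epsilon z)$. For any frequency $\nu$ and vector $v$,

$$\|\mathcal G(\chi_\epsilon e^{i\nu\cdot z}v)-\chi_\epsilon e^{i\nu\cdot z}G(\nu)v\|_2^2=\int|(G(\nu+\epsilon\nu')-G(\nu))v|^2|\hat\chi(\nu')|^2d\nu'\to0$$

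as $\epsilon\to0$. Applied to each term of $V\xi$, this gives $(\mathcal GV-\theta)(\chi_\epsilon\xi)\to0$, while $\|\chi_\epsilon\xi\|_2=1$. □

**Proof of Lemma 4.** Three quadratic inequalities will be added with suitable weights, as in the method of Megretski and Rantzer (1997). The weights come from the extremal example, and make $\mathcal GV$ a contraction in an equivalent norm on the Sobolev space $H^1$.

*The weights.* Put $\ell=L/(2a)$, and let $y$ maximize $H$ in (3). Define

$$s=y+\zeta,\qquad d^2=y^2-L^2,\qquad\Pi=s^2-d^2=\zeta(s+y)+L^2,$$

$$\kappa=\frac{2(sy-\ell^2)}{L^2},\qquad\delta=\kappa(s+y)-2s .$$

Differentiation gives $H'(y)=-L^2\delta/\ell^2$. Therefore

$$\delta\ge0,\qquad\text{and either }\delta=0\text{ or }y=L.\tag{10}$$

In particular $\kappa>0$. Define $\eta>0$ by

$$\eta^2:=a^2(4s^2-4sy\kappa+L^2\kappa^2)=\ell^2-\frac{s^2d^2}{\ell^2},\tag{11}$$

where the second form follows by substituting for $a$ and $\kappa$. This quantity is positive. Indeed it equals $\ell^2$ if $y=L$, and equals $a^2\kappa^2\Pi$ if $\delta=0$.

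Introduce the positive functions of $\nu$:

$$X=g^2+\nu^2,\qquad N=X+\Pi,\qquad Q=\eta^2+\nu^2,\qquad A=\kappa+\frac{\eta^2}{a^2Q}.$$

Since $g^2=s^2+d^2-\ell^2-s^2d^2/\ell^2$, the second form of (11) gives

$$N-Q=2(s^2-\ell^2)=\kappa L^2+2s\zeta=\kappa\Pi-\zeta\delta.\tag{12}$$

The first form of (11) then gives $AQ=\kappa N-2s\delta$. Consequently

$$\begin{aligned}AQN\Big(\frac XN-\frac\zeta{2s}-\frac1A\Big)&=\Big(\frac{s+y}{2s}N-\Pi\Big)(\kappa N-2s\delta)-N(N-\kappa\Pi+\zeta\delta)\\&=\frac\delta{2s}\,(N^2-4s^2N+4s^2\Pi).\end{aligned}$$

By (10), either $\delta=0$, or $\Pi=s^2$ and the last bracket is $(N-2s^2)^2$. In both cases

$$\frac1A+\frac\zeta{2s}\le\frac XN\qquad\text{for all }\nu.\tag{13}$$

*The estimate.* Let $\phi\in H^1$. Since $p\phi=\frac{d}{dt}(B\phi)-B\dot\phi$, the Cauchy-Schwarz inequality gives

$$|\widehat{p\phi}|^2=\big|i\nu\widehat{B\phi}-\widehat{B\dot\phi}\big|^2\le\frac Q{\eta^2}\Big(\eta^2|\widehat{B\phi}|^2+|\widehat{B\dot\phi}|^2\Big).$$

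By Plancherel's theorem and $\|B\|\le a$,

$$\int\frac{\eta^2}{a^2Q}|\widehat{p\phi}|^2\le\eta^2\|\phi\|_2^2+\|\dot\phi\|_2^2=\int Q|\hat\phi|^2 .$$

Write $k=\zeta k_0$ with $\|k_0\|\le1$. Add to the last inequality the two inequalities

$$\kappa\|p\phi\|_2^2\le\kappa L^2\|\phi\|_2^2,\qquad2s\zeta\|k_0\phi\|_2^2\le2s\zeta\|\phi\|_2^2 .$$

By (12), the sum is

$$\int\Big(A|\widehat{p\phi}|^2+2s\zeta|\widehat{k_0\phi}|^2\Big)\le\int N|\hat\phi|^2.\tag{14}$$

A second use of the Cauchy-Schwarz inequality gives

$$|\widehat{V\phi}|^2\le\Big(\frac1A+\frac\zeta{2s}\Big)\Big(A|\widehat{p\phi}|^2+2s\zeta|\widehat{k_0\phi}|^2\Big).$$

Combining this with (13), (14) and $\gamma^2\le1/X$,

$$\int N|\widehat{\mathcal GV\phi}|^2\le\int\frac NX|\widehat{V\phi}|^2\le\int N|\hat\phi|^2 .$$

So $\mathcal GV$ is a contraction in an equivalent norm on $H^1$. It also maps $L^2$ boundedly into $H^1$. Its powers are therefore uniformly bounded on $L^2$, and $\operatorname{spr}(\mathcal GV)\le1$. □

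**Proof of Lemma 5.** Choose $\max(0,\beta(b))<\sigma<\sigma'<\rho$, and $C_0$ with $\|\Phi(t,t')\|\le C_0e^{\sigma(t-t')}$ for $t\ge t'\ge0$. We have

$$\lambda^{[T]}(t)=\int_t^Te^{-\rho t'}f_x(\bar x(t'),\bar u(t'),t')\,\Phi(t',t)\,dt' .$$

This gives the stated bound. It also gives convergence to the integral $\lambda(t)$ over $[t,\infty)$, which solves (ADE).

Let $t_0>0$ be a Lebesgue point of both $m(\bar x,\bar u,\cdot)$ and $f(\bar x,\bar u,\cdot)$, and let $v\in\Gamma$. Denote by $\Delta m$ and $\Delta f$ the changes in $m$ and $f$ at $(\bar x(t_0),t_0)$ when $\bar u(t_0)$ is replaced by $v$. Replace $\bar u$ by $v$ on $[t_0-\epsilon,t_0]$, and let $\bar x+\phi_\epsilon$ be the new state. The usual calculation for a needle variation on a bounded interval gives $\phi_\epsilon=O(\epsilon)$ on $[0,t_0]$, and

$$\phi_\epsilon(t)/\epsilon\to\Phi(t,t_0)\Delta m\qquad\text{for each }t\ge t_0 .$$

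For $t\ge t_0$, the mean value formula gives $\dot\phi_\epsilon=(b+E_\epsilon)\phi_\epsilon$. By (a), there is $c>0$ such that $\|E_\epsilon(t)\|\le(\sigma'-\sigma)/C_0$ whenever $|\phi_\epsilon(t)|\le c$. For small $\epsilon$, let $t_1\in(t_0,\infty]$ be the first time at which $|\phi_\epsilon|=c$. Gronwall's inequality gives

$$|\phi_\epsilon(t)|\le C_1\epsilon\,e^{\sigma'(t-t_0)}\tag{15}$$

from $t_0$ until $t_1$, with $C_1$ independent of $\epsilon$. If $t_1$ is finite, then the right side of (15) is at least $c$ for all $t\ge t_1$. By (b), $\phi_\epsilon$ is uniformly bounded. So (15) holds for all $t\ge t_0$ after enlarging $C_1$.

Divide the change in the objective by $\epsilon$, and let $\epsilon\to0$. Since $f_x$ is bounded and $\sigma'<\rho$, dominated convergence applies. Minimality gives

$$0\le e^{-\rho t_0}\Delta f+\lambda(t_0)\Delta m .$$

This holds for almost every $t_0$ and all $v\in\Gamma$, so $\lambda$ is a costate. □
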